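\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cN}{\mathcal N}
\newcommand{\D}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\BL}{\mathsf{BL}}
\newcommand{\fro}[1]{\lVert #1\rVert_{\mathrm F}}
\newcommand{\op}[1]{\lVert #1\rVert_{\mathrm{op}}}
\newcommand{\one}{\mathbf 1}

\title{The randomized midpoint DDPM has cube-root complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
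The randomized midpoint discretization of the DDPM reverse process (DDRaM) is known to converge in $\widetilde O(\beta\sqrt d/\eps)$ steps when the score estimate is $\eps$-accurate and $\beta$-Lipschitz. Plain DDPM also attains $\sqrt d$ for smooth scores, so existing theory gives the midpoint no advantage in the dimension. We prove that the same algorithm, under the same assumptions, needs only $\widetilde O(\beta+\beta^{2/3}d^{1/3}/\eps^{2/3})$ steps. In the denoiser parametrization, $d$ can be replaced by the intrinsic dimension. No better power law in $(\beta,d)$ holds for DDRaM: with exact scores and any time grid, it needs $\Omega(d^{1/3})$ steps on a Gaussian, and $\widetilde\Omega(\beta)$ steps on a Gaussian mixture for each $\beta\le d$. In particular, it is not sublinear without smoothness. The upper bound comes from a new coupling, which absorbs the leading discretization error into a measure-preserving flow acting on the state and the Brownian path.
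\end{abstract}

\section{Introduction}

A denoising diffusion probabilistic model (DDPM) generates a sample by discretizing a reverse-time SDE whose drift is a learned score \citep{ho,song}. Given $L^2$-accurate scores, $\widetilde O(d)$ steps suffice for essentially any distribution on $\R^d$ \citep{benton,conforti}. Several algorithms improve on this count by using corrector steps, rejection sampling or adaptive step sizes. Less is known about what can be gained simply by discretizing the reverse SDE better, on a fixed grid.

\citet{zhang} took up this problem with the randomized midpoint method of \citet{shen}. Their sampler, DDRaM, evaluates the score twice per step, and they proved that $\widetilde O(\beta\sqrt d/\eps)$ steps suffice when the estimator is $\beta$-Lipschitz at the scale of the noise. At the same time, \citet{jzl} obtained this rate for plain DDPM under a related smoothness condition, and showed that plain DDPM needs $\Omega(\sqrt d/\eps)$ steps on a Gaussian with the standard schedules. The two guarantees thus coincide, although DDRaM does better in experiments. \citet{zhang} also asked whether their Lipschitz assumption can be removed, and whether a DDPM can be sublinear in the intrinsic dimension. These are all parts of one question.

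\begin{center}
\textbf{\emph{How many steps does the randomized midpoint DDPM actually need?}}
\end{center}

\subsection{Contributions}

We determine the optimal power law in the smoothness and the dimension.

\begin{theorem}[Informal, see Theorems~\ref{thm:upper} and~\ref{thm:lower}]
Under the assumptions of \citet{zhang}, DDRaM meets their accuracy guarantee in
\[
\widetilde O\bigl(\beta+\beta^{2/3}d^{1/3}/\eps^{2/3}\bigr)
\]
steps. In the denoiser parametrization, the intrinsic dimension can replace $d$. Conversely, even with exact scores, DDRaM needs $\Omega(d^{1/3})$ steps when $\beta=1$ and $\widetilde\Omega(d)$ steps when $\beta=d$.
\end{theorem}

The upper bound lowers the exponents of $\beta$, $d$ and $1/\eps$ without changing the algorithm. It passes below the $\sqrt d$ lower bound for plain DDPM, so the midpoint gives a polynomial speedup. The version with intrinsic dimension answers the second question of \citet{zhang} positively.

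The usual analysis drives the sampler and the SDE by the same Brownian motion. That coupling cannot go below $\sqrt d$, because with fewer steps the two paths are far apart even for Gaussian data. We compare the sampler with a different Markov chain, which has the exact marginals but is not a solution of the reverse SDE; see \S\ref{sec:overview}.

\paragraph{On the smoothness assumption.}
Only the estimator is assumed to be Lipschitz, and only in operator norm. We assume nothing about higher derivatives, time regularity or the true score. The regularity of the true score that we use is deduced from the existence of the estimator. The Lipschitz assumption itself cannot be dropped, which answers the first question of \citet{zhang} negatively: there is a Gaussian mixture on which DDRaM with exact scores and $o(d/\log^2d)$ steps returns essentially pure noise.

\subsection{Comparison to prior work}

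\paragraph{Bounds under smoothness.}
Write $L$ for the Lipschitz parameter of each work; the definitions differ. Randomized midpoints were applied to the probability flow ODE, with added noise or correctors, by \citet{gupta,lijiao,jiaoli}. The best of these bounds is $\widetilde O(\min\{d,L^{1/3}d^{2/3},Ld^{1/3}\}/\eps^{2/3})$. The rejection sampler of \citet{fors} takes $\widetilde O(\min\{d_\star^{2/3}L^{1/3},\sqrt{dL}\})$ steps, where $d_\star$ is the intrinsic dimension. For $1\le L\le d_\star$, the quantity $L^{2/3}d_\star^{1/3}$ is at most each expression in these minima. On the other hand, \citet{jiaoli,jzl,fors} need only a high-probability Lipschitz bound on the true score, and \citet{fors} have polylogarithmic dependence on $1/\eps$. Dimension-free bounds are known under Frobenius-norm or bounded-support conditions \citep{fors,gatmiry}.

\paragraph{Bounds without smoothness.}
\citet{xun} used random codes of unknown rate to show that $\widetilde\Omega(\sqrt d)$ queries to approximate scores are necessary. \citet{settling} and \citet{wang} matched this with adaptive steps and reduced noise. They also showed that a sampler whose error is no larger than the score error needs about $d$ queries. Those lower bounds rely on an inexact oracle. Our linear lower bound borrows their random codes. It concerns one family of schemes, but it holds with exact scores, where other samplers achieve $\widetilde O(\sqrt d)$.

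\paragraph{Couplings and midpoint methods.}
Like \citet{zhang}, we pass from local errors to $\KL$ divergence by shifted composition \citep{altschuler}. We implement the shift as a drift added to the noise, as in \citet{atw}. The idea of improving an SDE approximation by changing the coupling appears in \citet{cmt}, who rotate the driving Brownian motion, and in \citet{davie}. The vector field that we use is of the divergence-free type catalogued by \citet{ma}. What is new here is the choice of a flow that cancels the quadrature error of the drift, together with its control under a Lipschitz bound on the estimator alone. Sharp dimension dependence of midpoint methods for Langevin dynamics is studied by \citet{langevin}.

\section{Preliminaries}

\paragraph{Notation.}
We write $\gamma$ for the standard Gaussian measure, $|\cdot|$ for the Euclidean norm, and $\op\cdot$, $\fro\cdot$ for the operator and Frobenius norms. The symbols $\lesssim$, $\asymp$, $c$, $C$ involve only absolute constants. The bounded Lipschitz distance $\BL(\mu,\nu)$ is the supremum of $\int f\,\D(\mu-\nu)$ over $1$-Lipschitz $f:\R^d\to[0,1]$. It is at most $\TV$ and at most $W_2$.

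\paragraph{Denoising diffusions.}
Let $X\sim\pi$ be the data, let $(X_t)$ be the Ornstein--Uhlenbeck process started at $X$, and let $\pi_t$ be the law of $X_t$. Thus $X_t$ is distributed as $e^{-t}X+\sqrt{1-e^{-2t}}\,G$, with $G\sim\gamma$ independent of $X$. After a deterministic change of time and scale, the reverse SDE becomes
\begin{equation}\label{eq:sde}
\D Y_u=b_u(Y_u)\,\D u+\D W_u,\qquad Y_u\overset{\mathrm{law}}=uX+\sqrt{\ell(u)}\,G .
\end{equation}
We use two such changes, each with a weight $\omega$ that enters the algorithm.
\begin{itemize}
\item[(R)] \emph{Relative score.} Here $u=e^{-2t}$, $Y_u=\sqrt u\,X_t$, $\ell(u)=u(1-u)$ and $\omega(u)=u^{-1/2}$. The drift is $b_u(Y_u)=u^{-1/2}\,(X_t+\nabla\log\pi_t(X_t))$.
\item[(D)] \emph{Denoiser.} Here $u=1/(e^{2t}-1)$, $Y_u=ue^tX_t$, $\ell(u)=u$ and $\omega(u)=1$. The drift is $b_u(Y_u)=\E[X\mid X_t]=e^t\,(X_t+(1-e^{-2t})\nabla\log\pi_t(X_t))$.
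\end{itemize}
Given a jointly measurable score estimate $\mathsf s_t(x)$, define $\hat b_u$ by substituting $\mathsf s_t$ for $\nabla\log\pi_t$.

\paragraph{Algorithm.}
Fix a grid $u_0<\dots<u_N$, corresponding to forward times $T=t_0>\dots>t_N>0$. On a step $[u,u+h]$, put $\Omega(s)=\int_0^s\omega(u+r)\,\D r$. Draw $\tau\in[0,h]$ with density $\omega(u+\tau)/\Omega(h)$, and an independent Brownian motion $W$ on $[0,h]$. From the current point $Z$, compute
\begin{equation}\label{eq:rmd}
\begin{aligned}
Z^+&=Z+a_\tau\,\hat b_u(Z)+W_\tau, & a_\tau&=\Omega(\tau)/\omega(u),\\
\Psi(Z,W,\tau)&=Z+c_\tau\,\hat b_{u+\tau}(Z^+)+W_h, & c_\tau&=\Omega(h)/\omega(u+\tau),
\end{aligned}
\end{equation}
and move to $\Psi(Z,W,\tau)$. In the original coordinates, the sampler starts from $\gamma$, and we write $\hat\pi$ for the law of its output.

Case (R) is exactly the DDRaM scheme analyzed by \citet{zhang}: multiply their update by $\sqrt u$. Case (D) is an instance of the generalized kernel in their Appendix~C.

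\section{Results}

We use the assumptions of \citet{zhang}, with the first one slightly weakened. Let $\eps\in(0,1]$ and $\beta\ge1$.

\begin{assumption}[Accuracy]\label{as:acc}
For $t\in(0,T]$, $\;(1-e^{-2t})\,\E_{\pi_t}|\mathsf s_t-\nabla\log\pi_t|^2\le\eps^2$.
\end{assumption}

\begin{assumption}[Second moment]\label{as:mom}
$\E|X|^2\le M_2^2<\infty$.
\end{assumption}

\begin{assumption}[Lipschitz estimator]\label{as:lip}
For $t\in(0,T]$, the map $x\mapsto x+\mathsf s_t(x)$ is Lipschitz with constant $\beta/(1-e^{-2t})$.
\end{assumption}

Set $\delta=\eps^2/(4(d+M_2^2))$. Let $\mathfrak N(r)$ be the number of balls of radius $r$ needed to cover the support of $\pi$. Following \citet{fors}, the intrinsic dimension is
\[
d_\star=1\vee\min\Bigl\{d,\ \inf_{r>0}\bigl[\log\mathfrak N(r)+r^2/\delta\bigr]\Bigr\}.
\]

\begin{theorem}[Main result]\label{thm:upper}
Suppose that Assumptions~\ref{as:acc}--\ref{as:lip} hold with $T=\log(1/\delta)$. Let $\mathsf d=d+M_2^2$ in case \textup{(R)} and $\mathsf d=d_\star$ in case \textup{(D)}. There is a grid, depending only on $(\beta,\mathsf d,\eps,\delta)$, with $t_N\in[\delta/2,\delta]$ and
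\[
N\lesssim\Bigl(\beta+\frac{\beta^{2/3}\,\mathsf d^{1/3}}{\eps^{2/3}}\Bigr)\log\frac1\delta,
\]
such that, for some probability measure $\pi^{\mathsf{approx}}$,
\[
\KL(\pi^{\mathsf{approx}}\,\|\,\hat\pi)\lesssim\eps^2\log\frac1\delta,\qquad W_2^2(\pi^{\mathsf{approx}},\pi)\lesssim\eps^2 .
\]
Moreover, if $\hat\pi_\delta$ is the law obtained by running the forward process from $\hat\pi$ for time $\delta$, then $\KL(\pi_{t_N+\delta}\,\|\,\hat\pi_\delta)\lesssim\eps^2\log(1/\delta)$.
\end{theorem}

\begin{remark}
The law of $\tau$ need not be truncated, as it is in the earlier analysis. In case (D), the proof uses only that this law is symmetric about $h/2$, so it also covers the deterministic midpoint.
\end{remark}

The guarantee of Theorem~\ref{thm:upper} implies closeness in $\BL$. We state the lower bounds in this weaker metric, against both $\pi=\pi_0$ and its early-stopped versions.

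\begin{theorem}[Lower bounds]\label{thm:lower}
Run case \textup{(R)} with exact scores on any grid with $T\ge1$ and $t_N\le1/4$.
\begin{enumerate}
\item[(a)] Let $\pi=\cN(0,2I_d)$, whose scores satisfy Assumption~\ref{as:lip} with $\beta=1$. If $N\le c\,d^{1/3}$, then $\BL(\hat\pi,\pi_s)\ge1/4$ for all $s\in[0,1/4]$.
\item[(b)] Let $C\le\beta\le d$ and $N\le c\,\beta/\log^2\beta$. There is a finite Gaussian mixture $\pi$ with $\E|X|^2\le2d$, whose scores satisfy Assumption~\ref{as:lip}, such that $\TV(\hat\pi,\gamma)\le1/10$ and $\BL(\hat\pi,\pi_s)\ge1/4$ for all $s\in[0,1/4]$.
\end{enumerate}
\end{theorem}

\begin{corollary}[Optimality of the power law]
Suppose that for all $1\le\beta\le d$ there is such a grid, with $\beta^ad^b\operatorname{polylog}(d)$ steps, on which DDRaM with exact scores has $\BL$ error below $1/4$ for every target satisfying Assumption~\ref{as:lip} and $\E|X|^2\le2d$. Then $\beta^ad^b\ge\beta^{2/3}d^{1/3}$ throughout this range.
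\end{corollary}

\begin{proof}
Part (a) gives $b\ge1/3$. Part (b) with $\beta=d$ gives $a+b\ge1$. Hence $\beta^ad^b=\beta^{a+b}(d/\beta)^b\ge\beta\,(d/\beta)^{1/3}$.
\end{proof}

Theorem~\ref{thm:upper} is proved in Appendix~\ref{app:upper}, and Theorem~\ref{thm:lower} in Appendix~\ref{app:lower}.

\section{Technical overview}\label{sec:overview}

In this informal section, consider a time interval of length about one on which $\ell\asymp1$. Write $S_u=\nabla b_u(Y_u)$ for the true Hessian. The drift $b_u(Y_u)$ is a martingale with differential $S_u\,\D W_u$, and $\int\E\fro{S_u}^2\,\D u\lesssim d$.

Suppose that the error of one step splits as $\mathsf M+\mathsf R$, where $\mathsf M$ has conditional mean zero. Shifted composition charges $\beta\,\E|\mathsf M|^2+\E|\mathsf R|^2/h$ to the $\KL$ divergence. Under the synchronous coupling, the main part of $\mathsf M$ is the quadrature error
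\begin{equation}\label{eq:phi}
h\,b_{u+\tau}(Y_{u+\tau})-\int_0^hb_{u+s}(Y_{u+s})\,\D s=\int_0^h\phi_\tau(s)\,S_{u+s}\,\D W_s,\qquad\phi_\tau(s)=s-h\,\one_{s>\tau}.
\end{equation}
Its second moment is about $h^3d$. The total charge is $\beta h^2d$, which forces $h\lesssim d^{-1/2}$.

\paragraph{Rotating the seed.}
To leading order, \eqref{eq:phi} equals $\varsigma A(Y_u)\xi$. Here $A(Y_u)$ approximates $S_u$, the scalar $\varsigma=\|\phi_\tau\|_{L^2}$ is about $h^{3/2}$, and $\xi=\varsigma^{-1}\int\phi_\tau\,\D W$ is a standard Gaussian independent of $Y_u$. This term moves the point much more than it moves its law. Let $p_u$ be the density of $Y_u$. The flow
\[
\dot y=\varsigma A(y)\,\xi,\qquad\dot\xi=\varsigma V(y),\qquad V=\operatorname{div}A+A\,\nabla\log p_u,
\]
preserves $p_u\otimes\gamma$. We apply it to the starting point and to the component $\xi$ of the Brownian path, and only then solve the true SDE. The result still has the exact marginal law, and the displacement of the starting point cancels the leading error.

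The price is that $W_h$ moves by about $h(\tau-h/2)V$. This has mean zero and second moment about $h^4\beta d$. The total charge falls to $\beta^2h^3d$, which gives the theorem.

\paragraph{Regularity from the estimator.}
The flow requires a matrix field $A$ with bounded operator norm and a controlled derivative. The true Hessian need have neither property, and the estimator need not be twice differentiable. We clip the eigenvalues of $S_u$. The Clark--Ocone formula for the estimated SDE shows that clipping loses little (Lemma~\ref{lem:excess}). A convexity inequality shows that the clipped Hessian varies slowly, for any data distribution (Lemma~\ref{lem:osc}). Averaging over one step of the noising process then gives the derivative bounds (Lemma~\ref{lem:A}).

\paragraph{Lower bounds.}
For a Gaussian target, the term $h(\tau-h/2)V$ rescales all coordinates by the same random factor. These factors accumulate to a fluctuation of size $N^{-3/2}$, while the norm of a sample reveals its scale to precision $d^{-1/2}$. This gives part (a).

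For part (b), we mix $\gamma$ with a random code. The drift that carries the true process to a codeword is concentrated in rare spikes, and its mean size along a Brownian path is only $\widetilde O(d^{-1/2})$. Every score evaluation of DDRaM is followed by fresh noise, which hides a drift this small.

\section{Conclusion}

The optimal power law for the randomized midpoint DDPM is $\beta^{2/3}d^{1/3}$. It is polynomially faster than plain DDPM for smooth scores, and needs nearly $d$ steps in the worst case. Some questions remain. We have not shown that the exponent of $\eps$ is optimal. For $1\ll\beta\ll d$, a bound that is not a single power law could be smaller than ours. Our lower bounds are proved for case (R) only. Finally, the upper bound uses a global Lipschitz bound on the estimator, and we do not know whether the high-probability condition of \citet{jiaoli} suffices.

\appendix

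\section{Deferred proofs: the upper bound}\label{app:upper}

\subsection{Preliminary lemmas}

Let $p_u$ be the density of $Y_u$, and let $S_u=\nabla b_u(Y_u)$. In both cases, $b_u(y)=\nabla\log p_u(y)+y/u$, and $Y$ is a Doob transform of a Brownian motion started at the origin. We use the following standard facts.
\begin{itemize}
\item[(F1)] The matrix $S_u$ is symmetric, $\D[b_u(Y_u)]=S_u\,\D W_u$, and $S_u+\int^uS_s^2\,\D s$ is a martingale. This follows from It\^o's formula and the equation $\partial_ub+\frac12\Delta b+(\nabla b)\,b=0$. The local martingales are true martingales, because each derivative of $\log p_u$ at $Y_u$ is a polynomial in conditional moments of $G$.
\item[(F2)] Given $Y_u=y$, the law of $Y_{u-h}$ is $\cN(\alpha y,\alpha hI)$, where $\alpha=1-h/u$.
\item[(F3)] Since $p_u$ is a Gaussian convolution, $-\nabla^2\log p_u\preceq I/\ell(u)$, and $\nabla\log p_u$ has at most linear growth, locally uniformly in $u$ \citep{pw}. In particular, \eqref{eq:sde} has a unique solution for each starting point and each continuous driving path.
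\end{itemize}
Substituting the definitions into Assumptions~\ref{as:acc} and~\ref{as:lip} gives, in both cases,
\begin{equation}\label{eq:norm}
\E_{p_u}|\hat b_u-b_u|^2\le\frac{\eps^2}{\ell(u)},\qquad\operatorname{Lip}(\hat b_u)\le\frac{\beta+1}{\ell(u)}.
\end{equation}

\paragraph{The grid.}
Define
\begin{equation}\label{eq:grid}
\lambda(u)=\frac{100(\beta+1)}{\ell(u)},\qquad\frac1\kappa=4\vee\Bigl\lceil\Bigl(\frac{\mathsf d}{\beta\eps^2}\Bigr)^{1/3}\Bigr\rceil,\qquad h_k=\frac\kappa{\lambda(u_k)},\qquad u_{k+1}=u_k+h_k .
\end{equation}
Group the steps into \emph{windows} of $1/\kappa$ consecutive steps. Stop at the end of the first window that reaches forward time $\delta$.

For a window $I=[a,a+H]$, write $\lambda=\lambda(a)$, $\ell=\ell(a)$ and $I^+=[a-H,a+2H]$. The function $\ell(\cdot)$ is $1$-Lipschitz. Hence $0.9\le\lambda H\le1.1$, the interval $I^+$ lies in the time domain of \eqref{eq:sde}, and $\ell(u)/\ell\in[0.9,1.1]$ on $I^+$. On $I$ we have $\operatorname{Lip}(\hat b_u)\le\lambda/50$ and $h_k\lambda\asymp\kappa$. Each time belongs to $O(1)$ of the intervals $I^+$, and $t_N\in[\delta/2,\delta]$.

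In both cases, $\int\D u/\ell(u)$ is the change in $-\log(e^{2t}-1)$. There are therefore $O(\beta T)$ windows, and $N\lesssim\beta T/\kappa$. This is the bound on $N$ in Theorem~\ref{thm:upper}.

The following estimate is essentially due to \citet{benton,conforti}.

\begin{lemma}[Total energy]\label{lem:energy}
Let $[u_-,u_+]$ be the union of the intervals $I^+$. Then
\[
\int_{u_-}^{u_+}\ell(u)\,\E\fro{S_u}^2\,\D u\lesssim\mathsf dT .
\]
In case \textup{(R)}, we also have $\E|b_u(Y_u)|^2\le M_2^2+d/(1-u)$.
\end{lemma}

\begin{proof}
By (F1), $\E\fro{S_u}^2$ is the derivative of $\E|b_u(Y_u)|^2$. In case (R), we have $b_u(Y_u)=\E[X-\sqrt{u/(1-u)}\,G\mid Y_u]$. This gives the second claim, and the first follows by integrating by parts.

In case (D), let $m(u)=\E|X-b_u(Y_u)|^2$, so that $\E\fro{S_u}^2=-m'(u)$. The estimator $Y_u/u$ shows that $u\,m(u)\le d$. Since $m$ decreases, the identity $\int_0^um=2I(X;Y_u)$ of \citet{gsv} gives $u\,m(u)\le2I(X;Y_u)$. Conditioning on a covering ball that contains $X$ gives $I(X;Y_u)\le\log\mathfrak N(r)+ur^2/2$. As $u_+\lesssim1/\delta$, we obtain $u\,m(u)\lesssim d_\star$ for $u\le u_+$. The integral is at most $u_-m(u_-)+\int_{u_-}^{u_+}m\lesssim d_\star T$.
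\end{proof}

\subsection{Regularity of the true Hessian}

Fix a window $I=[a,a+H]$. Let $\chi$ be the Frobenius projection onto the convex set $\{A:\op A\le\lambda\}$. On symmetric matrices, $\chi$ clips the eigenvalues to $[-\lambda,\lambda]$. For a step $[u,u+h]$ in $I$, define
\begin{gather*}
\mathsf f=\int_u^{u+h}\E\fro{S_s}^2\,\D s,\qquad\mathsf x=\int_u^{u+h}\E\fro{S_s-\chi(S_s)}^2\,\D s,\\
\mathsf g=\sup_{s,s'\in[u-h,u+h]}\E\fro{\chi(S_s)-\chi(S_{s'})}^2,\qquad Q=\mathsf g+\lambda\mathsf f .
\end{gather*}
We write $\sum_I$ for a sum over the steps of $I$.

\begin{lemma}[Clipping loses little]\label{lem:excess}
$\sum_I\mathsf x\lesssim\eps^2/\ell$.
\end{lemma}

\begin{proof}
Let $e_s=(b_s-\hat b_s)(Y_s)$, and define $\widehat W$ by $\D\widehat W_s=\D Y_s-\hat b_s(Y_s)\,\D s$. Let $\PP$ be the law of $Y$ on $I$. Let $\widehat\PP$ be the law of the SDE with drift $\hat b$ and the same initial distribution. Under $\widehat\PP$, the process $\widehat W$ is a Brownian motion, and $\hat b_{a+H}(Y_{a+H})$ is a function of $(Y_a,\widehat W)$.

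By Gr\"onwall's inequality, adding $\int_a^\cdot v_s\,\D s$ to $\widehat W$ changes this function by at most
\[
\frac\lambda{50}\,e^{\lambda H/50}\int_I|v_s|\,\D s\le\lambda\int_I|v_s|\,\D s .
\]
Its Malliavin derivative therefore has operator norm at most $\lambda$ at almost every time. The Clark--Ocone formula \citep[\S1.3]{nualart} represents a functional as its mean plus the stochastic integral of the conditional expectation of this derivative. It gives
\[
\hat b_{a+H}(Y_{a+H})=w(Y_a)+\int_I\widehat A_s\,\D\widehat W_s,\qquad\op{\widehat A_s}\le\lambda,
\]
for a function $w$ and a predictable process $\widehat A$. Since $\int_I\E|e_s|^2\,\D s<\infty$, we have $\PP\ll\widehat\PP$. The identity thus holds under $\PP$ as well, where $\D\widehat W_s=\D W_s+e_s\,\D s$. Combining it with (F1),
\[
\int_I(S_s-\widehat A_s)\,\D W_s=(w-b_a)(Y_a)+e_{a+H}+\int_I\widehat A_se_s\,\D s .
\]
The left side has conditional mean zero given $Y_a$. By It\^o's isometry and \eqref{eq:norm},
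\[
\int_I\E\fro{S_s-\widehat A_s}^2\,\D s\le\E\Bigl|e_{a+H}+\int_I\widehat A_se_s\,\D s\Bigr|^2\lesssim(1+\lambda H)^2\,\frac{\eps^2}\ell .
\]
Finally, $\fro{S_s-\chi(S_s)}\le\fro{S_s-\widehat A_s}$, because $\chi$ is the projection.
\end{proof}

\begin{lemma}[The clipped Hessian varies slowly]\label{lem:osc}
$\sum_IQ\lesssim\lambda\int_{I^+}\E\fro{S_s}^2\,\D s$.
\end{lemma}

\begin{proof}
The bound on $\sum_I\lambda\mathsf f$ is immediate. To bound $\sum_I\mathsf g$, let
\[
F(S)=\max_{\op A\le\lambda}\bigl\{\langle A,S\rangle-\tfrac12\fro A^2\bigr\}.
\]
Then $F$ is convex, $0\le F(S)\le\frac12\fro S^2$, and its gradient $\chi$ is $1$-Lipschitz. Every convex function with a $1$-Lipschitz gradient satisfies
\[
\tfrac12\fro{\chi(S')-\chi(S)}^2\le F(S')-F(S)-\langle\chi(S),S'-S\rangle .
\]
For $s<s'$, (F1) gives
\[
-\E\langle\chi(S_s),S_{s'}-S_s\rangle=\int_s^{s'}\E\langle\chi(S_s),S_r^2\rangle\,\D r\le\lambda\int_s^{s'}\E\fro{S_r}^2\,\D r .
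\]
Define $\psi(s)=\E F(S_s)+\lambda\int_{a-H}^s\E\fro{S_r}^2\,\D r$. We have shown that
\[
\E\fro{\chi(S_{s'})-\chi(S_s)}^2\le2\,(\psi(s')-\psi(s)).
\]
In particular, $\psi$ is nonnegative and nondecreasing on $I^+$. The intervals $[u-h,u+h]$ have bounded overlap, so
\[
\sum\nolimits_I\mathsf g\lesssim\psi(a+H)\le\frac1H\int_{a+H}^{a+2H}\psi(s)\,\D s\le\Bigl(\frac1{2H}+\lambda\Bigr)\int_{I^+}\E\fro{S_s}^2\,\D s .\qedhere
\]
\end{proof}

\subsection{The measure-preserving flow}

Fix a step $[u,u+h]$ in $I$, and define
\[
A(y)=\E[\chi(S_{u-h})\mid Y_u=y],\qquad V_i=\sum_j\bigl(\partial_jA_{ij}+A_{ij}\,\partial_j\log p_u\bigr).
\]
The matrix $A(y)$ is symmetric, and $\op{A(y)}\le\lambda$. By (F2), $A$ is a Gaussian average of a bounded function, so it is smooth with bounded derivatives.

\begin{lemma}\label{lem:A}
The following bounds hold.
\begin{enumerate}
\item[(a)] $\E\fro{A(Y_u)-\chi(S_s)}^2\le4\mathsf g$ for $s\in[u,u+h]$, and $\E_{p_u}\fro A^2\lesssim Q/\kappa$.
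\item[(b)] $\E_{p_u}\fro{\nabla A}^2\le Q/h$. For every unit vector $v$, $\fro{\nabla(Av)}^2\le\lambda^2/h$ pointwise.
\item[(c)] $\E_{p_u}|V|^2\lesssim Q/h$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Since $\chi(S_u)$ is a function of $Y_u$, Jensen's inequality gives $\E\fro{A(Y_u)-\chi(S_u)}^2\le\mathsf g$. The first claim follows from the triangle inequality. Averaging it over $s$ gives $\E_{p_u}\fro A^2\le8\mathsf g+2\mathsf f/h\lesssim Q/\kappa$.

(b) Let $f$ be a bounded function with values in a Euclidean space. By (F2), Gaussian integration by parts and Bessel's inequality,
\[
\fro{\nabla_y\E[f(Y_{u-h})\mid Y_u=y]}^2\le\frac1h\,\inf_z\,\E\bigl[|f(Y_{u-h})-z|^2\bigm|Y_u=y\bigr].
\]
Apply this to $\chi(S_{u-h})$ with $z=\chi(\nabla b_u(y))$, and to $\chi(S_{u-h})v$ with $z=0$.

(c) Let $A_i$ be the $i$th row of $A$. Integrating by parts twice gives
\[
\E_{p_u}V_i^2=\E_{p_u}\bigl[\operatorname{tr}\bigl((\nabla A_i)^2\bigr)-\langle A_i,(\nabla^2\log p_u)A_i\rangle\bigr].
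\]
Sum over $i$ and use (F3). This gives $\E_{p_u}|V|^2\le\E_{p_u}\fro{\nabla A}^2+\E_{p_u}\fro A^2/\ell(u)$. The claim follows from (a), (b) and $h\le\kappa\,\ell(u)$.
\end{proof}

\begin{lemma}[Rotation]\label{lem:flow}
Let $0<\varsigma\le h^{3/2}$. Starting from $(y_0,\xi_0)\sim p_u\otimes\gamma$, solve
\begin{equation}\label{eq:flow}
\dot y_r=\varsigma A(y_r)\,\xi_r,\qquad\dot\xi_r=\varsigma V(y_r),\qquad r\in[0,1].
\end{equation}
Then $(y_r,\xi_r)\sim p_u\otimes\gamma$ for all $r$. Moreover, $\xi_1-\xi_0=\varsigma\bar V$ with $\bar V=\int_0^1V(y_r)\,\D r$, and
\[
\E|\bar V|^2\lesssim\frac Qh,\qquad\E|y_1-y_0|^2\lesssim\frac{h^3Q}\kappa,\qquad\E|y_1-y_0-\varsigma A(y_0)\xi_0|^2\lesssim\kappa h^3Q .
\]
\end{lemma}

\begin{proof}
The vector field is smooth and has linear growth by (F3), so the flow exists globally. We have
\[
\operatorname{div}_y(p_u\gamma\,A\xi)=p_u\gamma\,\langle V,\xi\rangle,\qquad\operatorname{div}_\xi(p_u\gamma\,V)=-p_u\gamma\,\langle V,\xi\rangle .
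\]
These sum to zero, so the flow preserves $p_u\otimes\gamma$. The first two bounds now follow from Lemma~\ref{lem:A}(c) and (a).

For the third, Taylor's formula and invariance reduce the problem to bounding $\E|\ddot y_0|^2$. Differentiating \eqref{eq:flow} gives
\[
\ddot y=\varsigma^2\,(q+AV),\qquad q_i=\sum_{j,k,l}(\partial_kA_{ij})\,A_{kl}\,\xi_j\xi_l .
\]
Condition on $y$. Each $q_i$ is a Gaussian quadratic form, and their variances sum to at most $2\lambda^2\fro{\nabla A}^2$. For a unit vector $v$, Lemma~\ref{lem:A}(b) gives
\[
\langle v,\E[q\mid y]\rangle=\sum_{j,k}\partial_k(Av)_j\,A_{kj}\le\frac\lambda{\sqrt h}\,\fro A .
\]
Therefore
\[
\E|\ddot y_0|^2\lesssim h^6\lambda^2\,\E_{p_u}\Bigl[\fro{\nabla A}^2+\frac{\fro A^2}h+|V|^2\Bigr]\lesssim\frac{h^5\lambda^2Q}\kappa\asymp\kappa h^3Q .\qedhere
\]
\end{proof}

\subsection{Local error analysis}

Let $\mathsf B=\E|b_{u+h}(Y_{u+h})|^2$ in case (R), and $\mathsf B=0$ in case (D).

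\begin{lemma}[Local errors]\label{lem:local}
Let $Y\sim p_u$, and let $(W,\tau)$ be the randomness of the step, independent of $Y$. There are functions $Y'$, $\mathsf M$, $\mathsf R$ of $(Y,W,\tau)$ such that
\[
Y'\sim p_{u+h},\qquad\Psi(Y,W,\tau)-Y'=\mathsf M+\mathsf R,\qquad\E[\mathsf M\mid Y]=0,
\]
and
\begin{equation}\label{eq:local}
\mathcal E:=\E|\mathsf M|^2+\frac{\E|\mathsf R|^2}\kappa\lesssim h^3Q+h^2\mathsf x+\frac{h^4\mathsf B}{\ell^2}+\frac{h^2\eps^2}{\kappa\ell}.
\end{equation}
\end{lemma}

\begin{proof}
In case (D), $a_\tau=\tau$, $c_\tau=h$, and $\tau$ is uniform. In case (R), the bound $|\omega'/\omega|\lesssim1/\ell$ gives $|a_\tau-\tau|+|c_\tau-h|\lesssim h^2/\ell$, and the density of $\tau$ is $h^{-1}(1+O(h/\ell))$. In both cases, $\E c_\tau=h$ and $a_\tau,c_\tau\le1.1h$. The function $\phi_\tau$ in \eqref{eq:phi} satisfies $|\phi_\tau|\le h$ and
\begin{equation}\label{eq:sym}
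\varsigma_\tau^2:=\int_0^h\phi_\tau^2=\frac{\tau^3+(h-\tau)^3}3,\qquad\int_0^h\phi_\tau=h\Bigl(\tau-\frac h2\Bigr).
\end{equation}
Put $\xi=\varsigma_\tau^{-1}\int_0^h\phi_\tau\,\D W$. Given $(Y,\tau)$, this is a standard Gaussian vector.

\emph{Step 1: the sampler and the synchronous solution.}
Let $(Y_s^\circ)_{s\le h}$ solve \eqref{eq:sde} from $Y$ at time $u$, driven by $W$. Write $\mathsf b_s=b_{u+s}(Y_s^\circ)$, and evaluate $S$ along this solution. By \eqref{eq:rmd} and \eqref{eq:phi},
\begin{equation}\label{eq:dec1}
\Psi(Y,W,\tau)-Y_h^\circ=\varsigma_\tau A(Y)\xi+M_1+R_1+R_2,
\end{equation}
where $Z^+$ is the predictor computed from $Y$ and
\begin{gather*}
M_1=(c_\tau-h)\,\mathsf b_\tau+\int_0^h\phi_\tau(s)\,(S_{u+s}-A(Y))\,\D W_s,\\
R_1=c_\tau\,(\hat b_{u+\tau}-b_{u+\tau})(Y_\tau^\circ),\qquad R_2=c_\tau\,\bigl[\hat b_{u+\tau}(Z^+)-\hat b_{u+\tau}(Y_\tau^\circ)\bigr].
\end{gather*}
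The process $\mathsf b$ is a martingale independent of $\tau$, and $\E c_\tau=h$. Hence $\E[M_1\mid Y]=0$. By Lemma~\ref{lem:A}(a) and \eqref{eq:norm},
\[
\E|M_1|^2\lesssim\frac{h^4\mathsf B}{\ell^2}+h^2\mathsf x+h^3\mathsf g,\qquad\E|R_1|^2\lesssim\frac{h^2\eps^2}\ell .
\]
Next,
\[
Z^+-Y_\tau^\circ=a_\tau(\hat b_u-b_u)(Y)+(a_\tau-\tau)\,\mathsf b_0-\int_0^\tau(\mathsf b_s-\mathsf b_0)\,\D s,
\]
and $\E|\mathsf b_s-\mathsf b_0|^2\le\mathsf f\lesssim hQ/\kappa$. The Lipschitz bound on $\hat b$ gives
\[
\E|R_2|^2\lesssim\kappa^2\Bigl(\frac{h^2\eps^2}\ell+\frac{h^4\mathsf B}{\ell^2}+\frac{h^3Q}\kappa\Bigr).
\]

\emph{Step 2: the rotated solution.}
Run \eqref{eq:flow} from $(Y,\xi)$ with $\varsigma=\varsigma_\tau$, and call the result $(\widetilde Y,\widetilde\xi)$. Set
\[
\widetilde W_s=W_s+\frac{\widetilde\xi-\xi}{\varsigma_\tau}\int_0^s\phi_\tau=W_s+\bar V\int_0^s\phi_\tau .
\]
Given $\tau$, the path $W-\varsigma_\tau^{-1}\xi\int_0^\cdot\phi_\tau$ is independent of $(Y,\xi)$. By Lemma~\ref{lem:flow}, the pair $(\widetilde Y,\widetilde W)$ thus has the same law as $(Y,W)$. Let $(\widetilde Y_s)_{s\le h}$ solve \eqref{eq:sde} from $\widetilde Y$, driven by $\widetilde W$, and define $Y'=\widetilde Y_h$. Then $\widetilde Y_s\sim p_{u+s}$ for all $s$, and
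\begin{equation}\label{eq:dec2}
Y'-Y_h^\circ=\varsigma_\tau A(Y)\xi+K+R_3+R_4,
\end{equation}
where
\[
K=h\Bigl(\tau-\frac h2\Bigr)\bar V,\qquad R_3=\widetilde Y-Y-\varsigma_\tau A(Y)\xi,\qquad R_4=\int_0^h\bigl[b_{u+s}(\widetilde Y_s)-b_{u+s}(Y_s^\circ)\bigr]\,\D s .
\]
Lemma~\ref{lem:flow} gives $\E|K|^2\lesssim h^3Q$ and $\E|R_3|^2\lesssim\kappa h^3Q$.

The conditional mean $\E[\bar V\mid Y,\tau]$ depends on $\tau$ only through $\varsigma_\tau$. By \eqref{eq:sym}, $\E[K\mid Y,\tau]$ is therefore odd under $\tau\mapsto h-\tau$, and it integrates to zero against the uniform density. Only the $O(h/\ell)$ correction to the density contributes, so
\[
\E\bigl|\E[K\mid Y]\bigr|^2\lesssim(h/\ell)^2\,h^3Q\lesssim\kappa^2h^3Q .
\]

It remains to bound $R_4$. Both $\widetilde Y_s$ and $Y_s^\circ$ have law $p_{u+s}$, so we may replace $b$ by $\hat b$ at each of them using \eqref{eq:norm}. With $\rho_s=\|\widetilde Y_s-Y_s^\circ\|_{L^2}$, this gives
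\[
\|b_{u+s}(\widetilde Y_s)-b_{u+s}(Y_s^\circ)\|_{L^2}\le\lambda\rho_s+C\eps/\sqrt\ell .
\]
Also $|\widetilde W_s-W_s|\le h^2|\bar V|$. Gr\"onwall's inequality and Lemma~\ref{lem:flow} yield $\sup_s\rho_s^2\lesssim h^3Q/\kappa+h^2\eps^2/\ell$. Hence $\E|R_4|^2\lesssim\kappa h^3Q+h^2\eps^2/\ell$.

\emph{Step 3: cancellation.}
Subtract \eqref{eq:dec2} from \eqref{eq:dec1}.The terms $\varsigma_\tau A(Y)\xi$ cancel. Take
\[
\mathsf M=M_1-K+\E[K\mid Y],\qquad\mathsf R=R_1+R_2-R_3-R_4-\E[K\mid Y].
\]
The estimates above give \eqref{eq:local}.
\end{proof}

\subsection{From local errors to KL divergence}

Write $\lambda_k=\lambda(u_k)$. Let $\Psi_k$ and $\mathcal E_k$ be the map \eqref{eq:rmd} and the error \eqref{eq:local} for step $k$. Draw $\mathsf Y_0\sim p_{u_0}$ and independent step variables $(W^k,\tau_k)$. Apply Lemma~\ref{lem:local} at each step to obtain a chain with $\mathsf Y_k\sim p_{u_k}$. The auxiliary process is the sampler with shifted noise:
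\[
\mathsf Z_0=\mathsf Y_0,\qquad\Delta_k=\mathsf Z_k-\mathsf Y_k,\qquad\mathsf Z_{k+1}=\Psi_k\bigl(\mathsf Z_k,\,(W_s^k-s\lambda_k\Delta_k)_{s\le h_k},\,\tau_k\bigr).
\]

\begin{lemma}[Cost of the shift]\label{lem:shift}
We have
\[
\lambda_N\E|\Delta_N|^2+\frac12\sum_{k<N}h_k\lambda_k^2\,\E|\Delta_k|^2\le4\sum_{k<N}\lambda_k\mathcal E_k\lesssim T\eps^2 .
\]
\end{lemma}

\begin{proof}
Compare the step from $\mathsf Z_k$ with the unshifted step from $\mathsf Y_k$. On this step, $\operatorname{Lip}(\hat b)\le\lambda_k/50$, so the two predictors differ by at most $2|\Delta_k|$. Therefore
\[
\Delta_{k+1}=(1-\kappa)\Delta_k+G_k+\mathsf M_k+\mathsf R_k,\qquad|G_k|\le\frac\kappa{10}|\Delta_k| .
\]
The variables $(W^k,\tau_k)$ are independent of the past, so $\E\langle\Delta_k,\mathsf M_k\rangle=0$. Using $\kappa\le1/4$,
\begin{align*}
\E|\Delta_{k+1}-\mathsf R_k|^2&\le(1-0.9\kappa)^2\,\E|\Delta_k|^2+\E|G_k|^2+2\E|\mathsf M_k|^2\\
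&\le(1-1.5\kappa)\,\E|\Delta_k|^2+2\E|\mathsf M_k|^2 .
\end{align*}
Young's inequality with parameter $\kappa/2$ gives $\E|\Delta_{k+1}|^2\le(1-\kappa)\E|\Delta_k|^2+3\mathcal E_k$. Since $\lambda_{k+1}\le(1+\kappa/50)\lambda_k$,
\[
\lambda_{k+1}\E|\Delta_{k+1}|^2\le(1-\kappa/2)\,\lambda_k\E|\Delta_k|^2+4\lambda_k\mathcal E_k .
\]
Summing, with $\Delta_0=0$ and $\kappa=h_k\lambda_k$, proves the first inequality.

For the second, sum \eqref{eq:local} over the $1/\kappa$ steps of a window. Recall that $h\asymp\kappa/\lambda$ and $\lambda\asymp\beta/\ell$. Lemmas~\ref{lem:excess} and~\ref{lem:osc} give
\[
\sum\nolimits_I\lambda_k\mathcal E_k\lesssim\frac{\kappa^3}\beta\int_{I^+}\ell(s)\,\E\fro{S_s}^2\,\D s+\frac{\kappa^3}{\beta^2}\sum\nolimits_Ih\mathsf B+\frac{\eps^2}\beta .
\]
Now sum over the $O(\beta T)$ windows. By Lemma~\ref{lem:energy}, the integrals and the terms $h\mathsf B$ each total $O(\mathsf dT)$. Thus
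\[
\sum_k\lambda_k\mathcal E_k\lesssim T\Bigl(\frac{\kappa^3\mathsf d}\beta+\eps^2\Bigr)\lesssim T\eps^2
\]
by the choice of $\kappa$ in \eqref{eq:grid}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\pi^{\mathsf{approx}}$ be the law of $\mathsf Z_N$ in the original coordinates. The auxiliary process and the sampler apply the same function to their initial points, midpoints and driving paths. Given the past, the driving path of the auxiliary process on step $k$ is a Brownian motion with constant drift $-\lambda_k\Delta_k$. The chain rule and data processing give
\[
\KL(\pi^{\mathsf{approx}}\,\|\,\hat\pi)\le\KL(\pi_T\,\|\,\gamma)+\frac12\sum_{k<N}h_k\lambda_k^2\,\E|\Delta_k|^2 .
\]
By convexity, $\KL(\pi_T\,\|\,\gamma)\lesssim e^{-2T}(d+M_2^2)\le\eps^2$. Lemma~\ref{lem:shift} bounds the sum by $O(T\eps^2)$.

In both cases, returning to the original coordinates multiplies $|\Delta_N|^2$ by $(1-e^{-2t_N})/\ell(u_N)$, which is $O(\delta\lambda_N)$. The two endpoints are then at mean squared distance $O(\delta T\eps^2)$, and $\mathsf Y_N$ has law $\pi_{t_N}$. Since $\delta T\le1$ and $W_2^2(\pi_{t_N},\pi)\lesssim\delta(d+M_2^2)\le\eps^2$, we obtain $W_2^2(\pi^{\mathsf{approx}},\pi)\lesssim\eps^2$.

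For the last claim, append one transition to the auxiliary process. In the original coordinates, run the forward process for time $\delta$, starting from $\mathsf Y_N$ in place of $\mathsf Z_N$. The result has law $\pi_{t_N+\delta}$. The chain rule gains one term, a divergence between two Gaussians with the same variance $1-e^{-2\delta}$. Its expectation is $O(\delta T\eps^2/\delta)=O(T\eps^2)$.
\end{proof}

\section{Deferred proofs: the lower bounds}\label{app:lower}

Throughout this appendix, we work in case (R) with $\hat b=b$. Put $q_k=\sqrt{u_k}$, $\theta_k=q_{k+1}-q_k$ and $r_k=\sqrt{u_k+\tau_k}$. Then $r_k=q_k+U_k\theta_k$, where the $U_k$ are independent and uniform on $[0,1]$. The coefficients in \eqref{eq:rmd} are
\begin{equation}\label{eq:coef}
a_{\tau_k}=2q_k(r_k-q_k)\le\tau_k,\qquad c_{\tau_k}=2\theta_kr_k\le2h_k .
\end{equation}
The sampler starts from $Z_0\sim\cN(0,u_0I)$ and outputs $Z_N/q_N$. The hypotheses on the grid give $q_0\le1/2$ and $q_N\ge3/4$.

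\subsection{A Gaussian target}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Here $b_u(y)=y/(1+u)$. Given the $U_k$, the iterate $Z_k$ has law $\cN(0,v_kI)$. With $m_k=2\theta_kr_k/(1+r_k^2)$, the variances satisfy
\[
v_{k+1}=\Bigl[1+m_k\Bigl(1+\frac{a_{\tau_k}}{1+u_k}\Bigr)\Bigr]^2v_k+h_k+(2m_k+m_k^2)(r_k^2-q_k^2).
\]
Each term is nondecreasing in $r_k\le1$. The coefficient of $v_k$ is at least one, and $m_k\ge\theta_kr_k$. Hence $\partial v_N/\partial U_k\ge4\theta_k^2r_k^2$. Since $r_k\ge U_kq_{k+1}$,
\[
\frac{\partial v_N}{\partial U_k}\ge\alpha_kU_k^2,\qquad\text{where }\alpha_k=\theta_k^2\,\one\{q_{k+1}\ge1/2\}.
\]
The $\theta_k$ with $q_{k+1}\ge1/2$ sum to at least $1/4$. By H\"older's inequality, $|\alpha|\ge N^{-3/2}/16$.

We next show that $v_N$ does not concentrate. Write $U_k=\Phi(G_k)$, where $G$ is standard Gaussian in $\R^N$ and $\Phi$ is the normal distribution function. Put $G'=G+\alpha/(10|\alpha|)$. The laws of $G$ and $G'$ are within $0.04$ in total variation. The derivative bound gives
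\[
v_N(G')-v_N(G)\gtrsim\frac1{|\alpha|}\sum_k\alpha_k^2\,\one\{|G_k|\le3\}.
\]
By Markov's inequality, the sum is at least $|\alpha|^2/2$ with probability at least $0.99$. So there is an absolute constant $c_1>0$ such that every interval $J$ of length at most $c_1N^{-3/2}$ satisfies
\[
\PP(v_N(G)\in J)+\PP(v_N(G')\in J)\le1.01,\qquad\text{and hence}\qquad\PP(v_N\in J)\le0.53 .
\]

Fix $s$, and put $\rho=\sqrt{(1+e^{-2s})d}$. Let $f:\R^d\to[0,1]$ be $1$-Lipschitz, equal to $1$ when $||x|-\rho|\le10$ and to $0$ when $||x|-\rho|\ge11$. Gaussian concentration gives $\int f\,\D\pi_s\ge0.99$.

The norm of the output is $\sqrt{v_N/u_N}\,|\xi|$ for some $\xi\sim\gamma$, and $||\xi|-\sqrt d|\le10$ with probability at least $0.99$. On this event, $f$ vanishes at the output unless $v_N$ lies in a fixed interval of length $O(d^{-1/2})$. If $N\le cd^{1/3}$, this interval is shorter than $c_1N^{-3/2}$. Therefore $\int f\,\D\hat\pi\le0.54$.
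\end{proof}

\subsection{A random code}

We construct the target in dimension $n=\lfloor\beta/C_1\rfloor$, for a large absolute constant $C_1$. We then append $d-n$ independent standard Gaussian coordinates. The drift vanishes in those coordinates, so we omit them.

Draw $J$ uniformly from $\{1,\dots,\lfloor n/100\rfloor\}$. Put $m=2^J$, and draw $z_1,\dots,z_m$ independently from $\gamma$. The target is
\[
\pi=\frac12\gamma+\frac1{2m}\sum_{j=1}^m\cN\bigl(z_j/\sqrt2,\,I/2\bigr).
\]
At time $t$, let $\varrho=e^{-t}/\sqrt2$. Let $\imath(z,x)$ be the log-density of $\cN(\varrho z,(1-\varrho^2)I)$ with respect to $\gamma$. Then
\begin{equation}\label{eq:score}
\nabla\log\frac{\pi_t}\gamma(x)=\frac{\sum_jw_j\zeta_j}{1+\sum_jw_j},\qquad w_j=\frac{e^{\imath(z_j,x)}}m,\qquad\zeta_j=\frac{\varrho\,(z_j-\varrho x)}{1-\varrho^2}.
\end{equation}

\begin{lemma}[The drift is small on average]\label{lem:small}
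Let $u\in(0,1)$, and let $Z\sim\cN(0,uI)$ be independent of $\pi$. Averaging over both $Z$ and $\pi$, we have $\E|b_u(Z)|\lesssim n^{-1/2}\log n$.
\end{lemma}

\begin{proof}
Since $\varrho^2=u/2$, it suffices to bound the mean norm of \eqref{eq:score} at $x\sim\gamma$ by $O(\varrho\,n^{-1/2}\log n)$. We split it as
\begin{equation}\label{eq:split}
\Bigl|\nabla\log\frac{\pi_t}\gamma(x)\Bigr|\le\Bigl|\sum_jw_j\zeta_j\,\one_{w_j\le1/n}\Bigr|+\sum_j\min(w_j,1)\,|\zeta_j|\,\one_{w_j>1/n}.
\end{equation}
Let $\E^*$ denote expectation over $z\sim\cN(\varrho x,(1-\varrho^2)I)$, and define $w,\zeta$ from $z$ as in \eqref{eq:score}. By Bayes' rule,
\[
\E\Bigl[\sum_jw_j\,g(z_j)\Bigm|x,J\Bigr]=\E^*g(z).
\]
Under $\E^*$, the vector $\zeta$ is a centered Gaussian with covariance at most $2\varrho^2I$. The law of $z$ does not depend on $J$, and $w=2^{-J}e^{\imath(z,x)}$.

The second term of \eqref{eq:split} has conditional mean $\E^*[|\zeta|\min(1,1/w)\one_{w>1/n}]$. For fixed $z$ and $x$, the sum over $J$ of $\min(1,1/w)\one_{w>1/n}$ is $O(\log n)$. Averaging over $J$ gives $O(\varrho\sqrt n\cdot n^{-1}\log n)$.

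Given $(x,J)$, the sum in the first term has independent summands. Its variance is at most $\E^*[w|\zeta|^2\one_{w\le1/n}]$. Since $\sum_Jw\one_{w\le1/n}\le2/n$, this variance averages to $O(\varrho^2/n)$.

It remains to bound the mean of that sum, which is $\E^*[\zeta\one_{w\le1/n}]$. Since $\zeta$ is centered, its norm is at most $\varrho\sqrt{2P_J(1-P_J)}$, where $P_J=\E^*\one_{w\le1/n}$. Let $\mu_x$ and $\sigma_x^2$ be the mean and variance of $\imath(z,x)$ under $\E^*$. The Gaussian Poincar\'e inequality gives $\sigma_x^2\lesssim|x|^2+n$. By Chebyshev's inequality,
\[
\sum_J\sqrt{P_J(1-P_J)}\le\sum_J\min\Bigl\{1,\frac{\sigma_x}{|J\log2-\log n-\mu_x|}\Bigr\}\lesssim(1+\sigma_x)\log n .
\]
Averaging over $J$ and $x$ gives $O(\varrho\,n^{-1/2}\log n)$ again.
\end{proof}

The next lemma applies to any linear scheme that adds fresh noise between consecutive evaluations, including multistep schemes.

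\begin{lemma}[Such schemes output noise]\label{lem:noise}
Let the times $0<s_0<\dots<s_M<1$ and the scalars $a_{ji}$ be random and independent of $\pi$. Let $\bar Z_0\sim\cN(0,s_0I)$ and a Brownian motion $W$ be independent of each other and of these variables. Define
\[
\bar Z_j=\bar Z_{j-1}+\sum_{i<j}a_{ji}\,b_{s_i}(\bar Z_i)+W_{s_j}-W_{s_{j-1}} .
\]
Then the law $\hat\pi$ of $\bar Z_M/\sqrt{s_M}$ given $\pi$ satisfies
\[
\E\,\TV(\hat\pi,\gamma)\lesssim\frac{\log n}{\sqrt n}\;\E\sum_{j=1}^M\frac{\sum_{i<j}|a_{ji}|}{\sqrt{s_j-s_{j-1}}} .
\]
\end{lemma}

\begin{proof}
Condition on $\pi$, the times and the scalars. Compare the scheme with the process that has $b=0$, whose output has law $\gamma$. Replacing one transition at a time bounds their total variation distance by the sum of the conditional distances, averaged under the process with $b=0$. The $j$th conditional distance is at most
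\[
\frac{\sum_i|a_{ji}|\,|b_{s_i}(\bar Z_i)|}{\sqrt{s_j-s_{j-1}}}.
\]
Under that process, $\bar Z_i\sim\cN(0,s_iI)$ is independent of $\pi$. Apply Lemma~\ref{lem:small}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
DDRaM has the form in Lemma~\ref{lem:noise} with $M=2N$, because
\[
\Psi(Z,W,\tau)=Z^+-a_\tau b_u(Z)+c_\tau b_{u+\tau}(Z^+)+W_h-W_\tau .
\]
By \eqref{eq:coef}, one step contributes at most $\E[\sqrt\tau+3h/\sqrt{h-\tau}]$ to the sum in the lemma. The density of $\tau$ is decreasing, so this is at most $7\sqrt h$. Since $\sum_kh_k\le1$,
\[
\E\,\TV(\hat\pi,\gamma)\lesssim\sqrt{N/n}\,\log n .
\]
For $c$ small enough, the left side is at most $0.01$. A union bound shows that all $|z_j|$ lie in $[0.8\sqrt n,1.2\sqrt n]$ with probability $1-e^{-\Omega(n)}$. Fix a code that has this property and satisfies $\TV(\hat\pi,\gamma)\le0.1$. Its second moment is at most $2n$.

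The function $g(x)=\max_j\langle z_j,x\rangle/|z_j|$ is $1$-Lipschitz. Under $\gamma$, it exceeds $0.2\sqrt n$ with probability at most $2^{n/100}e^{-n/50}$. For $s\le1/4$, we have $\varrho|z_j|\ge0.44\sqrt n$. So under $\pi_s$, the function $g$ exceeds $0.4\sqrt n$ with probability at least $0.49$. Testing against $\min\{1,(g-0.3\sqrt n)_+\}$ gives $\BL(\gamma,\pi_s)\ge0.48$. Hence $\BL(\hat\pi,\pi_s)\ge1/4$.

Finally, we check Assumption~\ref{as:lip}. Put $\bar w_j=w_j/(1+\sum_iw_i)$. Differentiating \eqref{eq:score} gives
\[
\op{\nabla^2\log(\pi_t/\gamma)(x)}\le1+\sum_j\bar w_j|\zeta_j|^2\lesssim1+(n+\varrho^2|x|^2)\,\min\Bigl\{1,\sum_jw_j\Bigr\}.
\]
This is $O(n)$ when $\varrho|x|\le10\sqrt n$. Otherwise,
\[
\imath(z_j,x)=-\frac n2\log(1-\varrho^2)+\frac{2\varrho\langle x,z_j\rangle-\varrho^2|x|^2-\varrho^2|z_j|^2}{2(1-\varrho^2)}\le-\frac{\varrho^2|x|^2}4 .
\]
Then $\sum_jw_j\le e^{-\varrho^2|x|^2/4}$, and the bound is again $O(n)$. For $C_1$ large enough, it is at most $\beta$.
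\end{proof}

\end{document}
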